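\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[text={440pt,600pt},centering]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\tn}[1]{{|\!|\!| #1 |\!|\!|}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\smallskip\noindent\textit{\textbf{Step #1.}}}

\title[Certifying invariant predictions without branching]{Certifying Invariant Predictions without Branching: An Exact Semidefinite Relaxation from Logarithmically Many Environments}
\author{Claude}
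\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Invariance across environments can identify the causal parents of a response under very general interventions, but the search for an invariant set is NP-hard. Zhang, Mazumder and Taeb write this search as a convex mixed-integer program and certify its solution by branch-and-bound. We show that no branching is needed once the mechanisms of the spurious covariates contain some independent randomness. We construct a semidefinite relaxation of their program, of polynomial size. For $p$ covariates and at most $s$ parents, $O(\log p)$ environments with $O(s^2\log p)$ observations each make the relaxation exact with high probability. Its solution is integral, selects the causal parents, and certifies global optimality. Apart from the random fluctuations, which are never observed, the environments may be chosen adversarially, with different graphs and nonlinear mechanisms. The order $\log p$ is necessary for any method, whatever its running time. On instances that the relaxation solves exactly, branch-and-bound on the original formulation can require $2^{\Omega(p)}$ nodes. The same relaxation yields a finite-sample test for causal parents.
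\end{abstract}
\maketitle

\section{Introduction}

A regression of a response on its causal parents does not change when other variables are manipulated. \citet{peters} turned this fact into a method, invariant causal prediction (ICP), which searches for predictor sets whose regressions agree across environments. The method requires no knowledge of where or how the environments act. \citet{fan} showed that estimation at this level of generality can also be sample efficient. Their estimator, EILLS, enumerates subsets, as does ICP.

In the worst case this cost cannot be removed unless $\mathrm P=\mathrm{NP}$: \citet{gu} proved that it is NP-hard to decide whether a nontrivial invariant set exists. The known efficient methods therefore restrict the problem. Causal Dantzig \citep{dantzig} and NegDRO \citep{negdro} assume one linear system whose coefficients stay fixed while its noise terms are shifted. Invariance-guided regularization \citep[IGR;][]{gu} assumes that spurious variables can be exposed by regressions on small subsets.

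\citet{zmt} keep the general model and use mixed-integer programming (MIP). They penalize variation in least-squares coefficients and risks (LSCR), and show that the penalized problem is a convex quadratic MIP. Branch-and-bound then returns an estimate together with a proof of its optimality. Their theory does not bound the cost of this proof, and they ask for algorithms that make more use of the structure of the score.

\subsection{Gaps and our contributions}

Can an invariant prediction be computed and certified in polynomial time from few environments, when every mechanism other than that of the response may change? We answer this question in the manner of smoothed analysis \citep{spielman}. An adversary designs the environments. The mechanisms of the spurious covariates are then perturbed independently, for instance in their noise levels or coefficients. The perturbations are unobserved, and they may be a small constant fraction of the adversary's changes.

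\begin{enumerate}[label=(\arabic*)]
\item We give a semidefinite program (SDP) of polynomial size that relaxes the LSCR estimator. With $O(\log p)$ environments it has no integrality gap in finite samples, and its solution is the pooled least-squares fit on the causal parents (Theorem~\ref{thm:main}).
\item The relaxation gives a test for causal parents that is valid without identifiability. It has power when a contrast between environments increases the covariance of the non-spurious covariates (Theorem~\ref{thm:test}).
\item No method can succeed with $\log_2(p-1)$ or fewer environments. Moreover, the original MIP can need exponentially many branch-and-bound nodes where the SDP needs none (Theorem~\ref{thm:lower}).
\end{enumerate}

In this model, efficient certification thus needs the same order of environments as identification. To our knowledge, no exactness guarantee was previously known for a convex relaxation of the invariant subset search under general interventions. Table~\ref{tab} gives a comparison.

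\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
Method & Environments & Computation\\
\midrule
ICP, EILLS & general & enumeration\\
LSCR & general & branch-and-bound\\
Causal Dantzig, NegDRO & additive shifts of one linear system & polynomial\\
IGR & general, with a condition on $k$-subsets & $p^{O(k)}$\\
\midrule
This paper & general, with independent fluctuations & one SDP\\
\bottomrule
\end{tabular}
\caption{Methods for recovering causal parents. Causal Dantzig and NegDRO also allow confounding between the response and its parents, which we exclude.}
\label{tab}
\end{table}

Section~\ref{sec:setup} describes the model and Section~\ref{sec:sdp} the relaxation. Sections~\ref{sec:t1} and~\ref{sec:t2} treat the two tasks of \citet{zmt}, estimation and testing. Section~\ref{sec:lower} gives the lower bounds. Proofs are in the appendices.

\subsection{Other related literature}\mbox{}

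\smallskip
\noindent\textbf{Few environments and computation.}
The closest precedent for our random model is \citet{chen}, who add a random matrix to an adversarial spurious covariance and learn from logarithmically many environments. They study Gaussian classification with infinite samples, and their invariant features have the same class-conditional law in every environment. In our model the law of the parents may change freely. \citet{zhou} give a conditional hardness result for invariant subspace recovery. \citet{feng} study sparse invariant generalized linear models and the convergence of an iterative algorithm. The identity ``coefficient times risk gradient equals zero'', which we use throughout, underlies the nonconvex CoCo objective of \citet{yin}.

\smallskip
\noindent\textbf{Convex relaxations.}
Conic relaxations of sparse regression in a single environment, and conditions for their exactness, are studied by \citet{pilanci}, \citet{dcl} and \citet{dong}. There the target minimizes the population risk. Here spurious variables lower the risk, and the relaxation must exclude them by comparing environments. Our lifting is that of \citet{shor}, written in the pseudo-expectation notation of \citet{barak}. Our sparsity cuts are in the spirit of the $\ell_1$ bound of \citet{daspremont}.

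\subsection{Notation}
There are $m\ge2$ environments and $p\ge3$ covariates. We write $\avg_e$ for $m^{-1}\sum_{e=1}^m$ and $\bar x=\avg_e x^e$. The vector $x_J$ is the restriction of $x$ to $J$, padded with zeros where needed. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. For scalars or vectors $x^1,\dots,x^m$, put
\[
\mathsf V(x)=\binom m2^{-1}\sum_{e<f}\|x^e-x^f\|^2=c_m\avg_e\|x^e-\bar x\|^2,\qquad c_m=\frac{2m}{m-1}\in(2,4].
\]

\section{Setup: general interventions with independent fluctuations}
\label{sec:setup}

\subsection{Linear model for the response}
In each environment $e\in[m]$,
\begin{equation}\label{eq:model}
Y^e=\beta^{\star\top}X^e+\varepsilon^e,\qquad \operatorname{supp}(\beta^\star)=S^\star,\qquad \E[X^e_{S^\star}\varepsilon^e]=0,\qquad \E(\varepsilon^e)^2=\nu^\star .
\end{equation}
We observe $n$ independent copies of $(X^e,Y^e)$, independently across environments. Let $s^\star=|S^\star|\ge1$ and $\beta_{\min}=\min_{j\in S^\star}|\beta^\star_j|$, and let $s\ge s^\star$ be a known bound. Write
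\[
\Sigma^e=\E[X^eX^{e\top}],\qquad b^e=\E[X^e\varepsilon^e].
\]
Let $G$ be a set, disjoint from $S^\star$, outside which every $b^e$ vanishes. We call its members \emph{spurious}. In a causal graph without confounding, $G$ can be taken to be the descendants of $Y$. The set $G$ is unknown and may contain almost all covariates.

\begin{assumption}[Regularity]\label{ass:reg}
For every $e$, we have $\kappa_LI\preceq\Sigma^e\preceq\kappa_UI$ with $\kappa_L>0$. The sub-Gaussian norms of $\varepsilon^e$, and of $v^\top X^e$ for all unit vectors $v$, are at most $\psi$.
\end{assumption}

\subsection{Fluctuating mechanisms}
Let $Z_0^e=(X^e_{G^c},Y^e,U^e)$, where $U^e$ collects any hidden variables. Its law is fixed and, subject to the conditions above, arbitrary in each environment. The mechanisms of the spurious covariates depend on random labels, which are drawn once per environment and are not observed. The sampling model and Assumption~\ref{ass:reg} hold conditionally on every value of the labels. Thus $\Sigma^e$ and $b^e$ are functions of the labels.

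\begin{assumption}[Fluctuations]\label{ass:fluct}
One of the following holds, with $\tau>0$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Nonlinear mechanisms in $L$ layers.} The set $G$ is partitioned into $G_1,\dots,G_L$. Given the labels and $Z^e_{l-1}=(Z_0^e,X^e_{G_1},\dots,X^e_{G_{l-1}})$, the variables of $G_l$ are independent. For each $e$ and $j\in G_l$ there is a list of $K$ conditional laws for $X_j^e$ given $Z^e_{l-1}$, with mean functions $f^e_{j,1},\dots,f^e_{j,K}$. The law in force has label $k^e_j$, and all labels are independent and uniform on $[K]$. There are weights $w_j^e(k)\in[-1,1]$ such that
\begin{equation}\label{eq:spread}
\sum_{k=1}^K w_j^e(k)f^e_{j,k}\equiv0\quad\text{for all }e,\qquad \avg_e\E\big[w^e_j(k^e_j)\,\Sigma^e_{jj}\big]\ge\tau .
\end{equation}
\item \emph{Linear mechanisms of any depth.} For $j\in G$,
\[
X_j^e=\sum_{i\in G}B^e_{ji}(1+t\sigma^e_{ji})X^e_i+f_j^e(Z_0^e)+(v_j^e+\tau_0\sigma_j^e)^{1/2}\eta_j^e .
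\]
Each $B^e$ is supported on an acyclic graph of out-degree at most $d$, where $d\ge1$, $t\in(0,1]$ and $v^e_j\ge\tau_0$. The labels $\sigma^e_{ji},\sigma^e_j$ are independent uniform signs. The $\eta_j^e$ have mean zero and variance one, and are independent of each other, of $Z_0^e$ and of the labels. In this case we set $K=2$, $L=1$ and $\tau=\tau_0t/(2d)$.
\end{enumerate}
\end{assumption}

Condition~\eqref{eq:spread} says that the conditional means on a list satisfy a linear relation that the second moments violate. The lists, graphs and coefficients of different environments need not be related.

\begin{example}
Each of the following perturbations satisfies \eqref{eq:spread}.
\begin{enumerate}[label=(\roman*)]
\item The noise variance is $v$ or $v+2\tau$. Take weights $(-1,1)$.
\item The coefficient of a term $\phi(Z^e_{l-1})$ is $c-t$, $c$ or $c+t$. Take weights $(\frac12,-1,\frac12)$, which give $\tau=t^2\E\phi^2/3$.
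\item With probability $1/2$ the variable is replaced by independent centered noise of variance $2\tau$. Take weights $(0,1)$.
\item The spurious covariates are recorded with independent measurement errors whose variances fluctuate as in (i). Placing their true values in $U^e$ gives $L=1$, whatever the causal graph.
\end{enumerate}
A variance or coefficient drawn uniformly from an interval is covered too. Split the interval into two or three equal parts and condition on the position within the part.
\end{example}

\section{Invariant learning via semidefinite programming}
\label{sec:sdp}

\subsection{The invariance score and the mixed-integer program}
Let $\wh\Sigma^e$, $\wh u^e$, $\wh y^e$ and $\wh{\mathcal R}^e(\beta)$ be the sample means of $X^eX^{e\top}$, $X^eY^e$, $(Y^e)^2$ and $(Y^e-\beta^\top X^e)^2$. For these and the other moments, the index $e=0$ denotes the average over environments. Averages and $\mathsf V$ always run over $e\in[m]$ only.

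Let $\wh\beta^{e,S}$ and $\wh\nu^{e,S}$ be the least-squares coefficient and risk on the predictor set $S$. The estimator of \citet{zmt} solves
\begin{equation}\label{eq:mip}
\min_{|S|\le s,\ \operatorname{supp}(\beta)\subseteq S}\ \wh{\mathcal R}^0(\beta)+\gamma\,\wh{\mathsf I}(S)+\lambda|S|,\qquad
\wh{\mathsf I}(S)=\mathsf V(\wh\beta^{\,\cdot,S})+\rho\,\mathsf V(\wh\nu^{\,\cdot,S}).
\end{equation}
Following them, introduce variables $z=(g,\beta^0,\beta^1,\dots,\beta^m)$, where $g$ is the indicator of $S$, and the affine functions
\[
r^e=\wh u^e-\wh\Sigma^e\beta^e,\qquad \nu^e=\wh y^e-\wh u^{e\top}\beta^e .
\]
They observed that $\nu^e$ is the least-squares risk whenever the normal equations hold. The score and the objective therefore become the convex quadratics
\[
\mathsf J(z)=\mathsf V(\beta^{\,\cdot})+\rho\,\mathsf V(\nu^{\,\cdot}),\qquad
\mathsf F(z)=\wh{\mathcal R}^0(\beta^0)+\gamma\,\mathsf J(z)+\lambda\sum_jg_j .
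\]
Their MIP minimizes $\mathsf F$ over binary $g$ with $\sum_jg_j\le s$, subject to
\begin{equation}\label{eq:bigM}
|\beta_j^e|\le Mg_j\quad(0\le e\le m),\qquad |r_j^e|\le\widetilde M(1-g_j)\quad(1\le e\le m).
\end{equation}

\subsection{The relaxation}
All the regressions share one support. Hence, for each $j$, either all the coefficients $\beta_j^f$ vanish or all the residual correlations $r_j^e$ do. It follows that $\beta_j^fr_j^e=0$, \emph{even when $e\ne f$}. The continuous relaxation of \eqref{eq:bigM} loses these identities. Ours retains them.

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $z$ of degree at most two, with $\pE1=1$ and $\pE\ell^2\ge0$ for every affine $\ell$. Equivalently, it is a positive semidefinite matrix of order $1+(m+2)p$ with first entry one.

\begin{definition}
A pseudo-expectation is \emph{feasible} if there are numbers $T^e_{jk}\ge0$ such that, for all $j,k\in[p]$ and $e,f\in\{0,\dots,m\}$,
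\begin{subequations}\label{eq:feas}
\begin{gather}
\pE[g_j(1-g_j)]=\pE[(1-g_j)\beta_j^e]=\pE[g_jr_j^e]=0,\qquad \textstyle\sum_j\pE g_j\le s,\label{eq:logic}\\
\pE[\beta_j^fr_j^e]=0,\label{eq:comp}\\
\textstyle\sum_kT^e_{jk}\le s\,\pE(\beta_j^e)^2,\qquad \big(\pE[\beta_j^f\beta_k^e]\big)^2\le T^f_{jk}T^e_{kj}.\label{eq:cuts}
\end{gather}
\end{subequations}
\end{definition}

The relaxation is
\begin{equation}\label{eq:sdp}
\text{minimize }\ \pE\,\mathsf F\ \text{ over feasible }\pE .
\end{equation}
This is an SDP with $O(m^2p^2)$ variables and constraints. It has no tuning parameters beyond those of \eqref{eq:mip}.

For $|S|\le s$, let $z^S$ consist of the indicator of $S$ and the fits $\wh\beta^{e,S}$, $0\le e\le m$. Evaluation at $z^S$ is feasible, with $T^e_{jk}=g_k(\beta_j^e)^2$. So the value of \eqref{eq:sdp} is a lower bound for \eqref{eq:mip}, with no statistical assumptions.

\section{Task 1: exact invariance-regularized predictions}
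\label{sec:t1}

Put
\[
a=1+\frac{2\kappa_U}\tau,\qquad \zeta_n=\sqrt{\frac{\log(pm)}n},\qquad \alpha_n=\sqrt{\frac{s^\star+\log(pm)}n}.
\]
Let $z^\star=z^{S^\star}$. Define $h_j=1-g_j$ for $j\in S^\star$ and $h_j=g_j$ otherwise. Then $H=\sum_j\pE h_j$ is the relaxed number of selection errors. Each of its terms is nonnegative, since $\pE h_j=\pE h_j^2$.

\subsection{Finite-sample guarantee}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:fluct} hold, that $\rho\ge0$, and that
\[
m\ge C_0\frac{\kappa_U}{\kappa_L}Ka^{2L}\log(Kmp),\qquad \gamma\ge\kappa_Ua^{4L},
\]
where $C_0$ is a universal constant. There is a constant $C_1$, depending only on $\kappa_L,\kappa_U,\psi,\tau,L,\gamma,\rho$, with the following property. If $\lambda>0$ and
\begin{equation}\label{eq:tuning}
n\ge C_1s^2\log(pm),\qquad C_1\alpha_n^2\le\lambda\le\beta_{\min}^2/C_1,
\end{equation}
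then, with probability at least $1-3/p$, every feasible $\pE$ satisfies
\begin{equation}\label{eq:growth}
\pE\,\mathsf F-\mathsf F(z^\star)\ \ge\ \frac\lambda2H+\frac{\kappa_L}{12}\Big(\pE\|\beta^0-\wh\beta^{0,S^\star}\|^2+\avg_e\pE\|\beta^e-\wh\beta^{e,S^\star}\|^2\Big).
\end{equation}
Consequently:
\begin{enumerate}[label=(\arabic*)]
\item Evaluation at $z^\star$ is the unique optimal pseudo-expectation. The programs \eqref{eq:mip} and \eqref{eq:sdp} have the same value, and \eqref{eq:mip} selects $S^\star$.
\item If a feasible $\pE$ has optimality gap less than $\lambda/4$, then $\{j:\pE g_j>1/2\}=S^\star$.
\end{enumerate}
\end{theorem}

For fixed model constants, $m\asymp\log p$ environments suffice. Under Assumption~\ref{ass:fluct}(b), the requirement is $m\gtrsim d^2\log(mp)$, whatever the depth of the graph. Here $d$ concerns only edges between spurious covariates, so $Y$ may have any number of children.

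The conditions on $\lambda$ and $\beta_{\min}$ are no stronger in order than those under which \citet{zmt} prove support recovery for the MIP, and $\|\beta^\star\|$ is unrestricted. The sample size condition is stronger: it is quadratic in $s$, whereas theirs is linear. The theorem and its proof also apply to population moments, with $\zeta_n=\alpha_n=0$.

\begin{remark}
By part (2), inverse polynomial accuracy suffices. As usual, a polynomial running time is obtained by bounding the trace of the moment matrix, loosening the constraints by a tolerance $\iota$, and applying the ellipsoid method. The proof uses each constraint linearly or through the Cauchy--Schwarz inequality, so the loosening changes \eqref{eq:growth} by at most a polynomial multiple of $\sqrt\iota$.
\end{remark}

\subsection{A deterministic condition for exactness}
The proof gives each spurious covariate its own signed weighting of the environments.

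\begin{definition}\label{def:mult}
Diagonal matrices $D^1,\dots,D^m$, with $D^e_{jj}=0$ for $j\notin G$, are \emph{$(\theta,\Gamma)$-multipliers} if
\[
\avg_e(D^e)^2\preceq\Gamma^2I,\qquad \avg_eD^eb^e=0,\qquad
x^\top\big(\avg_eD^e\Sigma^e\big)x\ge\|x_G\|^2-\theta\|x\|^2\quad\text{for all }x .
\]
\end{definition}

To see their role, take population moments and an exactly invariant least-squares coefficient $\beta=\beta^\star+\delta$. For $j\in G$, the identity $\beta_jr_j^e=0$ reads $\delta_jb_j^e=\delta_j(\Sigma^e\delta)_j$. Summing over $j$ shows that the excess risk of $\beta$ in environment $e$ is
\[
\delta_{G^c}^\top\Sigma^e\delta_{G^c}-\delta_G^\top\Sigma^e\delta_G .
\]
Summing over $j$ and $e$ with the weights $D^e_{jj}$ gives $\|\delta_G\|^2\le\theta\|\delta\|^2$. For small $\theta$, the excess risk is therefore positive unless $\delta=0$.

Both steps are linear combinations of quadratic identities, so they remain valid in the relaxation. The multipliers depend on $G$ and on the unobserved labels, but only their existence is used. Theorem~\ref{thm:main} follows from the next two results.

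\begin{proposition}\label{prop:random}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:fluct} hold. Let $\theta\in(0,1]$ and $m\ge C\theta^{-1}Ka^{2L}\log(Kmp)$, for a universal constant $C$. With probability at least $1-2/p$ over the labels, $(\theta,\Gamma)$-multipliers exist with $\Gamma=4a^{2L-2}/\tau$.
\end{proposition}

\begin{proposition}\label{prop:det}
Fix environments that satisfy \eqref{eq:model} and Assumption~\ref{ass:reg}, and that admit $(\kappa_L/(8\kappa_U),\Gamma)$-multipliers. Let $\gamma\ge\kappa_U(1+\Gamma^2\kappa_U^2)$ and $\rho\ge0$. Suppose that \eqref{eq:tuning} holds with $C_1$ large enough in terms of $\kappa_L,\kappa_U,\psi,\Gamma,\gamma,\rho$. Then, with probability at least $1-1/p$ over the sample, \eqref{eq:growth} holds for every feasible $\pE$.
\end{proposition}

The proofs are in Appendices~\ref{app:random} and~\ref{app:det}.

\section{Task 2: testing for causal parents}
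\label{sec:t2}

To test whether $X_k$ is a parent, \citet{zmt} minimize the score over sets that omit $k$, following the scheme of \citet{martinet}. We relax this minimum:
\[
J_k=\inf\{\pE\,\mathsf J:\ \pE\text{ feasible},\ \pE g_k=0\},\qquad \wh S_u=\{k:J_k>u\}.
\]
Relaxation can only lower the statistic. Any threshold that controls false discoveries for the exact minimum therefore controls them for $J_k$, and the issue is power.

\begin{theorem}\label{thm:test}
Fix environments that satisfy \eqref{eq:model} and Assumption~\ref{ass:reg}, and let $\rho>0$. There is $C_2=C_2(\kappa_L,\kappa_U,\psi,\rho)$ such that, if $n\ge C_2s^2\log(pm)$ and $C_2\alpha_n^2\le u\le1$, the following hold with probability at least $1-1/p$.
\begin{enumerate}[label=(\arabic*)]
\item $\wh S_u\subseteq S^\star$.
\item Suppose that there are $c_e\in[-1,1]$ with $\avg_ec_e=0$ and $\avg_ec_e\Sigma^e_{G^c,G^c}\succeq\mu I$ for some $\mu>0$, and that $(\mu/(8\kappa_U),\Gamma)$-multipliers exist. There is $C_3$, depending also on $\mu$ and $\Gamma$, such that for $n\ge C_3s^2\log(pm)$,
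\[
\wh S_u\supseteq\big\{k:\ (\beta_k^\star)^2>C_3(\sqrt u+s\alpha_n^2)\big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:test}. Under Assumption~\ref{ass:fluct}, Proposition~\ref{prop:random} supplies the multipliers from $O(\log p)$ environments. Some heterogeneity outside $G$ is necessary for power: if $\E(Y^e)^2$ is constant, the empty set is LSCR-invariant.

\section{Lower bounds on environments and on branching}
\label{sec:lower}

\begin{example}\label{ex:star}
Let
\[
Y=X_1+\varepsilon,\qquad X_j=\varepsilon/\sqrt p+\eta_j\quad(2\le j\le p),
\]
where $X_1,\varepsilon\sim\mathcal N(0,1)$ and $\eta_j\sim\mathcal N(0,v_j^e)$ are independent. The labels $v_j^e$ are independent and uniform on $\{1,2\}$. Here $S^\star=\{1\}$. Assumptions~\ref{ass:reg} and~\ref{ass:fluct}(a) hold with $\kappa_L=1$, $\kappa_U=3$, $K=2$, $L=1$, $\tau=1/2$ and a universal $\psi$.
\end{example}

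\begin{theorem}\label{thm:lower}
Suppose that the population distributions are known.
\begin{enumerate}[label=(\arabic*)]
\item If $m\le\log_2(p-1)$, every estimator of $S^\star$ errs with probability at least $1/4$ on some model that satisfies our assumptions with the constants of Example~\ref{ex:star} and has $s^\star\le2$.
\item In Example~\ref{ex:star}, take $m$ and fixed $\gamma,\rho$ as in Theorem~\ref{thm:main}. Let $s=p$, $0<\lambda\le1/(24p)$, and let $p$ be large. With probability at least $1-2/p$, the relaxation \eqref{eq:sdp} is exact, whereas every branch-and-bound proof of optimality that branches on the $g_j$ and uses the continuous relaxation of \eqref{eq:bigM} has at least
\[
2^{\lfloor p/(96\gamma(1+\rho))\rfloor}
\]
nodes. This holds for all $M,\widetilde M\ge1$, all branching rules and all warm starts.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Smaller values of $M$ or $\widetilde M$ would wrongly exclude the set $\{1\}$ or $\varnothing$. Part (2) does not cover additional cuts generated by a solver.

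\section{Discussion}

Independent fluctuations in the spurious mechanisms make the invariant subset search tractable, even when the environments are otherwise adversarial. The structure that the certificate needs is the complementarity \eqref{eq:comp} between coefficients in one environment and residual correlations in another.

Three questions remain open. We do not know whether the sample size $s^2\log(pm)$ is necessary for efficient certification. For nonlinear mechanisms our bound on $m$ is exponential in the number of layers; Assumption~\ref{ass:fluct}(b) removes this dependence only for linear ones. Finally, we have not implemented \eqref{eq:sdp}. Its moment matrix has order about $mp$, so large problems will require a specialized solver.

\appendix

\section{Proof of Proposition~\ref{prop:random}}
\label{app:random}

In this appendix, expectations are over the labels and $C$ is universal.

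\step{I} \emph{Weights with a triangular mean.}
We construct $\xi^e_j\in[-1,1]$, depending on the labels of environment $e$ and zero for $j\notin G$. Put $\Xi^e=\operatorname{diag}(\xi^e)$ and $P=\avg_e\E[\Xi^e\Sigma^e]$. In case (b), let $G_1=G$. We claim that, for $j\in G_l$,
\begin{equation}\label{eq:tri}
P_{jj}\ge\tau,\qquad P_{ji}=0\quad\text{for all }i\ne j\text{ in }G^c\cup G_1\cup\dots\cup G_l .
\end{equation}

In case (a), let $\xi_j^e=w_j^e(k_j^e)$. For $i$ as in \eqref{eq:tri}, the joint law of $(Z^e_{l-1},X_i^e)$ does not depend on $k_j^e$, and $\Sigma^e_{ji}$ is the mean of $f^e_{j,k_j^e}(Z^e_{l-1})X_i^e$. Thus \eqref{eq:spread} gives \eqref{eq:tri}. Since $\varepsilon^e$ is a function of $Z_0^e$, the same argument shows that $\xi_j^eb_j^e$ has mean zero given all labels other than $k_j^e$.

In case (b), fix $e$ and omit it. For $i,j\in G$, let $A_{ij}$ be the sum, over directed paths from $j$ to $i$, of the products of the perturbed edge weights, with $A_{jj}=1$. A path uses each edge at most once, so $\E A=(I-B)^{-1}$. Let $i\in G$. The entry $\Sigma_{ji}$ is affine in $\sigma_j$ with slope $\tau_0A_{ij}$. For a child $k\in G$ of $j$, it is affine in $\sigma_{kj}$ with slope $tB_{kj}A_{ik}\Sigma_{jj}$. By acyclicity, $A_{ik}$ and $\Sigma_{jj}$ depend on disjoint sets of labels. Hence
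\[
\E[\sigma_j\Sigma_{ji}]=\tau_0\,\E A_{ij},\qquad \E[\sigma_{kj}\Sigma_{ji}]=tB_{kj}\,\E A_{ik}\,\E\Sigma_{jj}.
\]
For $i\notin G$ both expectations on the left vanish, because $\Sigma_{ji}$ does not depend on these signs. Set
\[
\xi_j=\frac t{2d}\Big(\sigma_j-\frac{\tau_0}{t\,\E\Sigma_{jj}}\sum_{k:\,B_{kj}\ne0}\sigma_{kj}\Big).
\]
Since $\E\Sigma_{jj}\ge v_j\ge\tau_0$, we have $|\xi_j|\le1$. Moreover $\E[\xi_j\Sigma_{ji}]=\tau\big((\E A)(I-B)\big)_{ij}=\tau\mathbf 1\{i=j\}$ for $i\in G$. This proves \eqref{eq:tri}. Note that $b_j$ does not depend on the signs appearing in $\xi_j$.

\step{II} \emph{Near orthogonality to $b$.}
Let $\ell=\log(2Km^2p^2)$ and $\omega=4\sqrt{K\ell/m}$. We show that, with probability at least $1-1/p$,
\begin{equation}\label{eq:self}
\big|\avg_e\xi_j^eb_j^e\big|\le\omega\big(\avg_e(b_j^e)^2\big)^{1/2}\qquad\text{for all }j\in G.
\end{equation}
In case (b), this follows from Hoeffding's inequality given $(b_j^e)_e$, and a union bound.

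In case (a) we use a self-normalization argument in the style of \citet{pena}. Fix $j$ and condition on the labels of all other variables. The variables $q_e=\xi_j^eb_j^e$ are then independent and centered, and each is uniform on a list of $K$ values. For every real $y$,
\begin{equation}\label{eq:mgf}
\E\exp(yq_e-Ky^2q_e^2)\le1 .
\end{equation}
If all values of $yq_e$ are at least $-1/2$, this follows from $\exp(x-x^2)\le1+x$ for $x\ge-1/2$. Otherwise one value contributes at most $\exp(-3/4)<1/2$, and each of the others at most $\exp(1/(4K))$. The mean is then at most $(1-1/(2K))\exp(1/(4K))\le1$.

Let $\mathcal U$ be the set of positive numbers of the form $i|v|$, where $i\in[m]$ and $v$ is a possible value of some $q_e$. Then $|\mathcal U|\le Km^2$. If $q\ne0$, some $u\in\mathcal U$ satisfies $\|q\|\le u\le2\|q\|$: take a suitable multiple of $\max_e|q_e|$. Apply \eqref{eq:mgf} and Markov's inequality with $y=\pm\sqrt{\ell/K}/u$ for every $u\in\mathcal U$. Outside an event of probability $p^{-2}$, we have $y\sum_eq_e\le\ell+Ky^2\|q\|^2$ for all these $y$. Hence $|\sum_eq_e|\le4\sqrt{K\ell}\,\|q\|$. Since $|q_e|\le|b_j^e|$, a union bound over $j$ gives \eqref{eq:self}.

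\step{III} \emph{Concentration and projection.}
The matrix Bernstein inequality \citep[Theorem~1.6]{tropp} implies the following. The average of $m\ge\log p$ independent centered $p\times p$ matrices, each of norm at most $R$, has norm at most $CR\sqrt{\log p/m}$ with probability at least $1-1/p$. We apply this to the matrices $\Xi^e\Sigma^e-\E[\Xi^e\Sigma^e]$, with $R=2\kappa_U$.

For each $j$, project $(\xi_j^e)_e$ onto the orthogonal complement of $(b_j^e)_e$. Call the resulting diagonal matrices $\Xi^e_\perp$. By \eqref{eq:self},
\[
\avg_e\Xi_\perp^eb^e=0,\qquad \avg_e(\Xi_\perp^e)^2\preceq I,\qquad \avg_e(\Xi^e-\Xi_\perp^e)^2\preceq\omega^2I .
\]
The last bound and the Cauchy--Schwarz inequality give $\|\avg_e(\Xi^e-\Xi^e_\perp)\Sigma^e\|\le\omega\kappa_U$. Thus, with probability at least $1-2/p$,
\[
\big\|\avg_e\Xi_\perp^e\Sigma^e-P\big\|\le\Delta:=C\kappa_U\sqrt{K\log(Kmp)/m}.
\]

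\step{IV} \emph{Scaling the layers.}
We use the classical diagonal scaling of a triangular matrix. Let $\Lambda$ be diagonal, with entries $a^{2(l-1)}$ on $G_l$ and zero outside $G$. By \eqref{eq:tri}, $P_{G,G^c}=0$ and $P_{G,G}$ is block upper triangular. Its diagonal blocks are diagonal matrices with entries at least $\tau$. Also $\|P\|\le\kappa_U$.

On $G$, the $k$th block superdiagonal of $\Lambda^{1/2}P\Lambda^{-1/2}$ has norm at most $\kappa_Ua^{-k}$. These norms sum to at most $\kappa_U/(a-1)=\tau/2$. Hence $x^\top\Lambda Px\ge\frac\tau2\|\Lambda^{1/2}x\|^2$.

Let $D^e=(4/\tau)\Lambda\Xi_\perp^e$. The first two conditions of Definition~\ref{def:mult} hold, and
\[
x^\top(\avg_eD^e\Sigma^e)x\ \ge\ 2\|\Lambda^{1/2}x\|^2-\frac{4\Delta a^{L-1}}\tau\|\Lambda^{1/2}x\|\,\|x\|\ \ge\ \|x_G\|^2-\frac{4\Delta^2a^{2L-2}}{\tau^2}\|x\|^2 .
\]
Since $2\kappa_U/\tau\le a$, the last coefficient is at most $CKa^{2L}\log(Kmp)/m$. This is at most $\theta$ by the condition on $m$. \qed

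\section{Proofs of Proposition~\ref{prop:det} and Theorem~\ref{thm:main}}
\label{app:det}

Here $C$ may depend on $\kappa_L,\kappa_U,\psi,\Gamma,\gamma,\rho$, but not on $C_1$. By \eqref{eq:tuning}, $s\zeta_n$ is as small as we wish. Also $\zeta_n\le\alpha_n\le2s\zeta_n$.

Write $S=S^\star$, $N=[p]\setminus S$ and $\|c\|_\circ=\max(\|c_S\|,\|c_N\|_\infty)$. Let $\wh\beta^e,\wh r^e,\wh\nu^e$ be the values of $\beta^e,r^e,\nu^e$ at $z^\star$, and put $\delta^e=\beta^e-\wh\beta^e$. Then
\[
\delta^e_N=\beta^e_N,\qquad \wh r^e_S=0,\qquad r^e=\wh r^e-\wh\Sigma^e\delta^e .
\]
For a vector $x$ of affine functions, let $\tn x=(\pE\|x\|^2)^{1/2}$. This seminorm comes from the positive semidefinite form $\pE[x^\top y]$, so the Cauchy--Schwarz and triangle inequalities apply.

\subsection{Preliminary results}

\begin{lemma}\label{lem:event}
With probability at least $1-1/p$, for all $0\le e\le m$,
\[
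\|\wh\Sigma^e-\Sigma^e\|_{\max}\le C\zeta_n,\qquad
\|\wh\beta^e-\beta^\star\|+\|\wh r^e-b^e\|_\circ+|\wh\nu^e-\nu^\star|\le C\alpha_n .
\]
On this event, $\wh\Sigma^e_{S,S}\succeq(\kappa_L/2)I$ and $\|\wh\Sigma^ex\|_\circ\le2\kappa_U\|x\|$ for all $x$ supported on $S$.
\end{lemma}

\begin{proof}
Let $\wh b^e$ and $\wh v^e$ be the sample means of $X^e\varepsilon^e$ and $(\varepsilon^e)^2$. Products of sub-Gaussian variables are sub-exponential. Bernstein's inequality and a union bound show that all entries of $\wh\Sigma^e-\Sigma^e$, $\wh b^e-b^e$ and $\wh v^e-\nu^\star$ have absolute value at most $C\zeta_n$. Applying the same inequality on a $1/2$-net of the unit sphere of $\mathbb R^S$, of size at most $5^{s^\star}$, gives $\|\wh b^e_S\|\le C\alpha_n$. These bounds pass to $e=0$ by averaging.

As $s\zeta_n$ is small, every principal submatrix of $\wh\Sigma^e$ of order at most $s+1$ has its eigenvalues in $[\kappa_L/2,2\kappa_U]$. This proves the last sentence of the lemma. The remaining bounds follow from
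\[
\wh\beta_S^e-\beta_S^\star=(\wh\Sigma^e_{S,S})^{-1}\wh b_S^e,\qquad
\wh r^e=\wh b^e-\wh\Sigma^e(\wh\beta^e-\beta^\star),\qquad
\wh\nu^e=\wh v^e-\wh b_S^{e\top}(\wh\Sigma^e_{S,S})^{-1}\wh b_S^e .\qedhere
\]
\end{proof}

From now on we work on this event and fix a feasible $\pE$.

\begin{lemma}\label{lem:quad}
Let $x=D\delta^f$ and $y=D'\delta^e$, where $D,D'$ are diagonal and $0\le e,f\le m$. For every vector $c$ and matrix $E$,
\[
\tn{c^\top x}\le\sqrt{2s}\,\|c\|_\infty\tn x,\qquad |\pE[x^\top Ey]|\le2s\|E\|_{\max}\tn x\,\tn y .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cuts} and Cauchy--Schwarz,
\[
\sum_{j,k\in N}|\pE[x_jy_k]|\le\Big(\sum_{j,k\in N}D_{jj}^2T^f_{jk}\Big)^{1/2}\Big(\sum_{j,k\in N}D_{kk}'^{\,2}T^e_{kj}\Big)^{1/2}\le s\tn{x_N}\,\tn{y_N}.
\]
Taking $y=x$ gives $\tn{c^\top x_J}\le\sqrt s\,\|c\|_\infty\tn{x_J}$ for $J=N$. The same bound holds for $J=S$, since $|S|\le s$. Adding the two proves the first claim.

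For $J,J'\in\{S,N\}$, the block $E_{J,J'}$ contributes at most $s\|E\|_{\max}\tn{x_J}\,\tn{y_{J'}}$. For $J=J'=N$ this is the display. If $J=S$, the contribution is at most $\sum_{j\in S}\tn{x_j}\,\tn{E_{j,J'}y_{J'}}$, and the bound just proved applies. The case $J'=S$ is symmetric. Summing the four blocks proves the second claim.
\end{proof}

The next lemma charges linear terms to selection errors. This is what allows sampling noise to leave no integrality gap.

\begin{lemma}\label{lem:lin}
For every vector $c$ and $0\le e\le m$, we have $|c^\top\pE\delta^e|\le C\|c\|_\circ\sqrt H\,\tn{\delta^e}$.
\end{lemma}

\begin{proof}
Note that $\sum_j\tn{h_j}^2=H$. For $j\in N$, \eqref{eq:logic} gives $\pE\delta_j^e=\pE[h_j\delta_j^e]$. Hence $\|\pE\delta_N^e\|_1\le\sqrt H\,\tn{\delta^e}$.

For $j\in S$, \eqref{eq:logic} gives $\pE r_j^e=\pE[h_jr_j^e]$, so $\|\pE r^e_S\|\le\sqrt H\,\tn{r_S^e}$. Now $r^e_S=-(\wh\Sigma^e\delta^e)_S$. Lemma~\ref{lem:quad}, applied to the rows of $\wh\Sigma^e-\Sigma^e$, gives $\tn{r^e_S}\le(\kappa_U+Cs\zeta_n)\tn{\delta^e}$. Finally,
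\[
\pE\delta_S^e=-(\wh\Sigma^e_{S,S})^{-1}\big(\pE r_S^e+\wh\Sigma^e_{S,N}\pE\delta^e_N\big),
\]
and the columns of $\wh\Sigma^e_{S,N}$ have norm at most $2\kappa_U$. Thus $\|\pE\delta^e_S\|\le C\sqrt H\,\tn{\delta^e}$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}
Define
\[
Q=\avg_e\tn{\delta^e}^2,\quad Q_G=\avg_e\tn{\delta_G^e}^2,\quad W=\avg_e\tn{\delta^e-\bar\delta}^2,\quad Q_+=Q+\tn{\delta^0}^2 .
\]
Let $\Err(q)=s\zeta_nq+\alpha_n\sqrt{Hq}$, which is increasing and concave in $q$.

\step{I} \emph{The risk in one environment.}
Let $\chi^e=\pE\nu^e-\wh\nu^e$. Since $\wh{\mathcal R}^e(\beta^e)=\nu^e-\beta^{e\top}r^e$, constraint \eqref{eq:comp} gives
\[
\chi^e=\pE\,\wh{\mathcal R}^e(\beta^e)-\wh{\mathcal R}^e(\wh\beta^e)=\pE\big[\delta^{e\top}\wh\Sigma^e\delta^e-2\wh r^{e\top}\delta^e\big].
\]
Summing \eqref{eq:comp} over $j\in G$, with $f=e$, gives $\pE[\wh r_G^{e\top}\delta_G^e]=\pE[\delta_G^{e\top}\wh\Sigma^e\delta^e]$. Since $b^e$ vanishes outside $G$, we have $\|\wh r^e_{G^c}\|_\circ\le C\alpha_n$. Lemmas~\ref{lem:quad} and~\ref{lem:lin} now yield
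\begin{equation}\label{eq:one}
\Big|\chi^e-\pE\big[\delta_{G^c}^{e\top}\Sigma^e\delta^e_{G^c}-\delta_G^{e\top}\Sigma^e\delta^e_G\big]\Big|\le C\Err(\tn{\delta^e}^2).
\end{equation}

\step{II} \emph{The spurious coordinates.}
Let $D^e$ be $(\theta,\Gamma)$-multipliers. For $j\in G$, averaging \eqref{eq:comp} over $f$ gives $\pE[\bar\delta_jr_j^e]=0$. Weight these identities by $D^e_{jj}$ and use $\avg_eD^eb^e=0$:
\[
\big(\avg_eD^e(\wh r^e-b^e)\big)^\top\pE\bar\delta=\avg_e\pE[\bar\delta^\top D^e\wh\Sigma^e\delta^e].
\]
The coefficient vector on the left is supported on $G$, with entries of size at most $C\alpha_n$. By Lemma~\ref{lem:lin}, the left side is at most $C\Err(Q)$. By Lemma~\ref{lem:quad}, replacing $\wh\Sigma^e$ by $\Sigma^e$ on the right costs at most
\[
Cs\zeta_n\avg_e\avg_f\tn{D^e\delta^f}\,\tn{\delta^e}\le Cs\zeta_n\Gamma Q .
\]
Write $\delta^e=\bar\delta+(\delta^e-\bar\delta)$. Since $\avg_e\tn{D^e\bar\delta}^2\le\Gamma^2\tn{\bar\delta_G}^2$, Definition~\ref{def:mult} gives
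\begin{align*}
\avg_e\pE[\bar\delta^\top D^e\Sigma^e\delta^e]&\ge\tn{\bar\delta_G}^2-\theta Q-\Gamma\kappa_U\tn{\bar\delta_G}\sqrt W\\
&\ge\tfrac12\tn{\bar\delta_G}^2-\theta Q-\tfrac12\Gamma^2\kappa_U^2W .
\end{align*}
As $Q_G\le\tn{\bar\delta_G}^2+W$, we conclude that
\begin{equation}\label{eq:two}
Q_G\le2\theta Q+(1+\Gamma^2\kappa_U^2)W+C\Err(Q).
\end{equation}

\step{III} \emph{The pooled risk.}
By \eqref{eq:comp}, $\pE[(\beta^0-\beta^e)^\top r^e]=0$. Hence
\[
\pE\,\wh{\mathcal R}^e(\beta^0)=\pE\,\wh{\mathcal R}^e(\beta^e)+\pE\big[(\beta^0-\beta^e)^\top\wh\Sigma^e(\beta^0-\beta^e)\big].
\]
The same identity holds at $z^\star$. Subtract it, and substitute $\beta^0-\beta^e=(\wh\beta^0-\wh\beta^e)+(\delta^0-\delta^e)$. The linear term is controlled by Lemma~\ref{lem:lin}, because $\|\wh\Sigma^e(\wh\beta^0-\wh\beta^e)\|_\circ\le C\alpha_n$. In the quadratic term, Lemma~\ref{lem:quad} lets us replace $\wh\Sigma^e$ by $\Sigma^e$. With $W_0=\avg_e\tn{\delta^0-\delta^e}^2$, we obtain
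\[
\pE\,\wh{\mathcal R}^0(\beta^0)-\wh{\mathcal R}^0(\wh\beta^0)\ge\avg_e\chi^e+\kappa_LW_0-C\Err(Q_+).
\]
By \eqref{eq:one}, $\avg_e\chi^e\ge\kappa_LQ-2\kappa_UQ_G-C\Err(Q)$. Insert \eqref{eq:two} with $\theta=\kappa_L/(8\kappa_U)$, and use $Q_+\le3(Q+W_0)$:
\begin{equation}\label{eq:three}
\pE\,\wh{\mathcal R}^0(\beta^0)-\wh{\mathcal R}^0(\wh\beta^0)\ge\frac{\kappa_L}6Q_+-2\kappa_U(1+\Gamma^2\kappa_U^2)W-C\Err(Q_+).
\end{equation}

\step{IV} \emph{The penalties.}
By Lemmas~\ref{lem:event} and~\ref{lem:lin},
\[
\pE\,\mathsf V(\beta^{\,\cdot})-\mathsf V(\wh\beta^{\,\cdot})=c_mW+2c_m\avg_e\big(\wh\beta^e-\avg_f\wh\beta^f\big)^\top\pE\delta^e\ge2W-C\Err(Q).
\]
Expand $\mathsf V(\nu^{\,\cdot})$ in the same way and drop its nonnegative quadratic term. By \eqref{eq:one} and $\alpha_n\le2s\zeta_n$,
\[
\pE\,\mathsf V(\nu^{\,\cdot})-\mathsf V(\wh\nu^{\,\cdot})\ge-C\alpha_n\avg_e|\chi^e|\ge-C\Err(Q).
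\]
For $j\in S$, \eqref{eq:logic} gives $\pE[h_j\delta_j^e]=-\wh\beta_j^e\,\pE h_j$. By Cauchy--Schwarz, $(\wh\beta_j^e)^2\,\pE h_j\le\tn{\delta_j^e}^2$. Lemma~\ref{lem:event} and \eqref{eq:tuning} give $|\wh\beta^e_j|\ge\beta_{\min}/2$. Therefore
\[
\sum_j\pE g_j-s^\star=H-2\sum_{j\in S}\pE h_j\ge H-\frac{8Q}{\beta_{\min}^2}.
\]

\step{V} \emph{Conclusion.}
Add the bounds of Step IV, with weights $\gamma$, $\gamma\rho$ and $\lambda$, to \eqref{eq:three}. The coefficient of $W$ is nonnegative by the choice of $\gamma$. Thus
\[
\pE\,\mathsf F-\mathsf F(z^\star)\ge\Big(\frac{\kappa_L}6-Cs\zeta_n-\frac{8\lambda}{\beta_{\min}^2}\Big)Q_++\lambda H-C\alpha_n\sqrt{HQ_+}.
\]
The last term has size at most $\kappa_LQ_+/36+C'\alpha_n^2H$. For $C_1$ large, \eqref{eq:tuning} makes $Cs\zeta_n$ and $8\lambda/\beta_{\min}^2$ at most $\kappa_L/36$ each, and makes $C'\alpha_n^2\le\lambda/2$. This proves \eqref{eq:growth}. \qed

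\subsection{Proof of Theorem~\ref{thm:main}}
Apply Proposition~\ref{prop:random} with $\theta=\kappa_L/(8\kappa_U)$. We have $\Gamma\kappa_U\le2a^{2L-1}$. Also $a\ge3$, since \eqref{eq:tri} forces $\tau\le\kappa_U$. Hence $1+\Gamma^2\kappa_U^2\le a^{4L}$, and Proposition~\ref{prop:det} applies conditionally on the labels. This gives \eqref{eq:growth} with probability at least $1-3/p$.

If $\pE\,\mathsf F\le\mathsf F(z^\star)$, then \eqref{eq:growth} forces $\tn{z-z^\star}=0$. By Cauchy--Schwarz, $\pE$ is evaluation at $z^\star$. Evaluation at every candidate of \eqref{eq:mip} is feasible, so part (1) follows. A gap below $\lambda/4$ gives $H<1/2$, which proves part (2). \qed

\section{Proof of Theorem~\ref{thm:test}}
\label{app:test}

Work on the event of Lemma~\ref{lem:event}. If $k\notin S^\star$, evaluation at $z^\star$ shows that $J_k\le\mathsf J(z^\star)\le C\alpha_n^2\le u$. This proves part (1).

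For part (2), constants may also depend on $\mu$ and $\Gamma$. Let $k\in S^\star$ have $J_k\le u$, and choose a feasible $\pE$ with $\pE g_k=0$ and $\pE\,\mathsf J\le2u$. Since $\mathsf J(z^\star)\le u$, the triangle inequality gives $W\le Cu$ and $\mathsf V(\chi)\le Cu$. As $\avg_ec_e=0$, it follows that $\avg_ec_e\chi^e\le C\sqrt u$.

Steps I and II of Appendix~\ref{app:det} use no condition on $\gamma$ or $\lambda$. In \eqref{eq:one}, replacing $\delta^e_{G^c}$ by $\bar\delta_{G^c}$ costs at most $2\kappa_U\sqrt{WQ}$ on average. Also $\tn{\bar\delta_{G^c}}^2\ge Q-Q_G-W$ and $\mu\le\kappa_U$. Hence
\[
\avg_ec_e\chi^e\ge\mu Q-2\kappa_UQ_G-\kappa_UW-2\kappa_U\sqrt{WQ}-C\Err(Q).
\]
Apply \eqref{eq:two} with $\theta=\mu/(8\kappa_U)$, and use $H\le2s$ and $u\le1$:
\[
\frac\mu2Q\le C\big(\sqrt u+\sqrt{uQ}+s\zeta_nQ+\alpha_n\sqrt{sQ}\big).
\]
As $s\zeta_n$ is small, this gives $Q\le C(\sqrt u+s\alpha_n^2)$.

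On the other hand, $\pE g_k^2=0$ implies $\pE\beta_k^e=\pE[g_k\beta_k^e]=0$. So $Q\ge\avg_e(\wh\beta_k^e)^2\ge(\beta_k^\star)^2/2-C\alpha_n^2$. Together the two bounds give $(\beta_k^\star)^2\le C_3(\sqrt u+s\alpha_n^2)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Proof of part (1)}
Let $\mathcal M_1$ be Example~\ref{ex:star}. For $j\ge2$, let $\mathcal M_j$ be the same model with $v_j^e=1$ for all $e$. Under $\mathcal M_j$, the Gaussian vector $(X_1,X_j,Y)$ has the same law in every environment. Regressing $Y$ on $(X_1,X_j)$ gives two nonzero coefficients and an independent residual. So $\mathcal M_j$ satisfies our assumptions, with the same constants, for $S^\star=\{1,j\}$ and $G=[p]\setminus\{1,j\}$.

In all these models, the population distributions are the same function of the array $(v_j^e)$. The likelihood ratio of this array, under the uniform mixture of $\mathcal M_2,\dots,\mathcal M_p$ against $\mathcal M_1$, is
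\[
\frac{2^m}{p-1}\,\#\{j\ge2:\ v_j^1=\dots=v_j^m=1\}.
\]
Its variance under $\mathcal M_1$ is $(2^m-1)/(p-1)\le1$, so the total variation distance is at most $1/2$. The two error probabilities in deciding whether $S^\star=\{1\}$ therefore sum to at least $1/2$. Some model has error probability at least $1/4$. \qed

\subsection{Proof of part (2)}
By the population version of Theorem~\ref{thm:main}, with probability at least $1-2/p$ the SDP is exact and the optimal value is $1+\lambda$.

Let $k=\lfloor p/(96\gamma(1+\rho))\rfloor$. Consider a node of depth at most $k$ at which $g_1$ is not fixed to zero. Let $I$ and $F$ be the indices in $\{2,\dots,p\}$ that are fixed to one and free, respectively. Then $|I|\le k$ and $\varphi=|F|/p\in[1/2,1]$.

We exhibit a feasible point of the relaxation at this node. Set $g_1=1$ and $g_j=1/2$ on $F$. For $e\ge1$, let $\beta^e$ be the least-squares coefficient on $\{1\}\cup I$. Explicitly,
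\[
\nu^e=\Big(1+\frac1p\sum_{j\in I}\frac1{v_j^e}\Big)^{-1},\qquad \beta_1^e=1,\qquad \beta_j^e=\frac{\nu^e}{v_j^e\sqrt p}\ \ (j\in I),\qquad r_j^e=\frac{\nu^e}{\sqrt p}\ \ (j\notin\{1\}\cup I).
\]
Let $\beta^0_1=1$, $\beta^0_j=1/(3\sqrt p)$ on $F$, and $\beta_j^0=0$ elsewhere. For $p\ge4$ this point satisfies \eqref{eq:bigM}.

Its pooled risk is at most $(1-\varphi/3)^2+2\varphi/9\le1-\varphi/3\le5/6$. Both $\|\beta^e-\beta^\star\|^2$ and $(\nu^e-1)^2$ are at most $k/p$, so $\gamma\mathsf J\le4\gamma(1+\rho)k/p\le1/24$. The sparsity penalty is at most $1/24$. The bound at the node is thus at most $11/12<1+\lambda$, and the node cannot be pruned by any incumbent.

Every such node must therefore be branched on. Each path branches on $g_1$ at most once, so the tree has at least $2^k$ nodes. \qed

\end{document}
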